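# A Smaller Uncertainty Set from Forward and Backward Deviations, Nearly Exact for Wide Supports and Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sim and Sun showed that, for independent zero mean uncertainties, a robust linear constraint built from forward and backward deviations is violated with probability at most $\epsilon=\exp(-\Omega^2/2)$. Under the same assumptions, we obtain this guarantee from a smaller convex uncertainty set, generated by an explicit function. Suppose the ratios of the two deviations are bounded and the supports extend to a sufficiently large multiple of $\sqrt{\ln(1/\epsilon)}$ deviations. Then the new set is exact up to a factor $O(\ln\ln(1/\epsilon))$ in the risk level, for every dimension and all coefficients. In this setting the original set can lose a power of $1/\epsilon$, and the Bernstein approximation a factor of order $\sqrt{\ln(1/\epsilon)}$. We also show that, without a condition on the supports, no convex approximation has such a guarantee.

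## 1 Introduction

Robust optimization replaces a chance constraint by feasibility over an uncertainty set. Ben-Tal and Nemirovski [3] and Bertsimas and Sim [8] proved probability guarantees for symmetric bounded uncertainties. Chen, Sim and Sun [10] extended them to asymmetric distributions through the forward and backward deviations. Their Theorem 5 states that feasibility over a set $\mathcal G_\Omega$ limits the violation probability to $\exp(-\Omega^2/2)$.

Later work broadened this result. The Bernstein approximation of Nemirovski and Shapiro [16] accepts any convex bound on the log moment generating functions (see also [2, 18]). Chen et al. [9] related the deviation set to conditional value at risk, and Bertsimas, Gupta and Kallus [7] calibrated it from data. Bertsimas, den Hertog and Pauphilet [6] obtained sub-Gaussian guarantees for general convex sets. These works use the deviations through exponential moment bounds, and retain the estimate $\exp(-\Omega^2/2)$. Worst case conditional value at risk improves on the Bernstein approximation [16], but we know of no formula for it in the deviation model.

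Exponential bounds are known to omit a polynomial factor. It was identified for a fixed distribution by Bahadur and Ranga Rao [1], and restored for bounded summands by Talagrand [22], Bentkus [4] and Pinelis [17]. The latter bounds depend on the ranges and deteriorate as the supports widen. Comparison with a normal law in convex order avoids the ranges, but must inflate the standard deviation by a constant factor (Zhang [23]).

This paper makes three contributions.

1. We strengthen the Bernstein approximation by a correction that recovers a polynomial factor and preserves convexity. It applies to independent zero mean uncertainties with finite worst case moment generating functions.

2. We determine the largest moment generating function compatible with both deviations. Together with the correction, this gives an explicit set $\mathcal H_\epsilon\subseteq\mathcal G_\Omega$ with the guarantee of [10], under the assumptions of [10].

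3. For bounded asymmetry and wide supports, we prove that every solution rejected by $\mathcal H_\epsilon$ has worst case violation probability at least of order $\epsilon/\ln\ln(1/\epsilon)$. For narrow supports, we give instances on which every convex approximation loses a factor of order $\sqrt{\ln(1/\epsilon)}$.

Section 2 develops the general bound, and Section 3 evaluates it for the deviation measures. Section 4 contains the main results, Theorems 5 and 6. Section 5 treats stochastic programs, and Section 6 concludes.

**Notations** Random variables carry a tilde, and $\tilde z^*$ is an independent copy of $\tilde z$. Vectors are in bold face. Throughout, $\epsilon\in(0,1)$, $L=\ln(1/\epsilon)$ and $\Omega=\sqrt{2L}$.

## 2 A Convex Bound for a Stochastic Linear Constraint

Under the affine data perturbation of [10], a constraint $\tilde{\boldsymbol a}'\boldsymbol x\le\tilde b$ takes the form

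$$\boldsymbol y'\tilde{\boldsymbol z}\le y_0, \tag{1}$$

where $(\boldsymbol y,y_0)$ is affine in $\boldsymbol x$ and $\tilde z_1,\dots,\tilde z_N$ are independent with mean zero. The robust counterpart over $\mathcal U\subset\Re^N$ requires $\boldsymbol y'\boldsymbol z\le y_0$ for all $\boldsymbol z\in\mathcal U$.

For a random variable with an everywhere finite moment generating function, define

$$\ell(\theta)=\ln \mathrm E\,e^{\theta\tilde z},\qquad w(\theta)=\frac12\,\mathrm E_\theta\tanh^2\frac{\theta(\tilde z-\tilde z^*)}{2}.$$

Under $\mathrm E_\theta$, the two copies are independent and each has the *tilted* law, with density $e^{\theta z-\ell(\theta)}$ relative to the original law. Thus $w$ measures the spread that remains after tilting.

**Bounding Pair:** Finite convex functions $(\Lambda,\Gamma)$, with $0\le\Gamma\le\Lambda$ and $\Lambda(0)=0$, form a bounding pair for $\tilde z$ if $\ell\le\Lambda$ and $\ell-w\le\Gamma$ on $\Re$.

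Let $I_0$ be the modified Bessel function, and for $V\ge0$ put

$$F(V)=e^{-V}I_0(V)=\frac1\pi\int_0^\pi \exp\left(-2V\sin^2(\phi/2)\right)d\phi .$$

The integral shows that $\ln F$ is convex and decreasing, with value $0$ and slope $-1$ at zero. Also, $\sin(\phi/2)\ge\phi/\pi$ gives $F(V)\le\sqrt{\pi/(8V)}$. Together with $F\le1$, this yields

$$F(V)\le\sqrt{2/(1+V)}. \tag{2}$$

**Proposition 1** *Let $\tilde Y_1,\dots,\tilde Y_N$ be independent with sum $\tilde S$, and let $W=\frac12\sum_j\mathrm E\tanh^2((\tilde Y_j-\tilde Y_j^*)/2)$. Then $\mathrm E\,e^{-|\tilde S-b|}\le F(W)$ for every $b$.*

This is a variant of Kanter's Bessel function bound [12, 15]. Appendix A proves it by Esseen's Fourier method [11].

Given a bounding pair $(\Lambda_j,\Gamma_j)$ for each $\tilde z_j$, define

$$A(\boldsymbol u)=\sum_j\Lambda_j(u_j),\qquad B(\boldsymbol u)=\sum_j\Gamma_j(u_j),\qquad \Psi=A+\ln F(A-B).$$

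**Theorem 1** *The function $\Psi$ is convex, $B\le\Psi\le A$, and for all $\boldsymbol u$ and $b$,*

$$\mathrm P(\boldsymbol u'\tilde{\boldsymbol z}\ge b)\le\exp(\Psi(\boldsymbol u)-b).$$

**Proof :** The function $\ln F$ is the supremum of its tangents $c-\gamma V$, where $0<\gamma\le1$. Hence

$$\Psi=\sup_{(c,\gamma)}\{c+(1-\gamma)A+\gamma B\} \tag{3}$$

is convex. The inequalities $-V\le\ln F(V)\le0$ give $B\le\Psi\le A$.

Put $\tilde S=\boldsymbol u'\tilde{\boldsymbol z}$, $W=\sum_jw_j(u_j)$ and $\delta=A-\sum_j\ell_j(u_j)$. Then $\delta\ge0$ and $W+\delta\ge A-B$. The indicator of $\{\tilde S\ge b\}$ is at most $e^{\tilde S-b}e^{-|\tilde S-b|}$. Tilting by $e^{\tilde S}$ preserves independence, so Proposition 1 gives

$$\mathrm P(\tilde S\ge b)\le e^{A-\delta-b}F(W)\le e^{A-b}F(W+\delta)\le e^{A-b}F(A-B).$$

The middle step uses $(\ln F)'\ge-1$. ■

We turn this bound into a constraint by the perspective construction of [16]. Let

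$$\mathcal B_\epsilon=\{\boldsymbol z:\boldsymbol u'\boldsymbol z\le\Psi(\boldsymbol u)+L\ \ \forall\boldsymbol u\},\qquad \rho(\boldsymbol y)=\inf_{h>0}h\left(\Psi(\boldsymbol y/h)+L\right).$$

Replacing $\Psi$ by $A$ gives the Bernstein approximation. Supports are incorporated by the argument of [10].

**Theorem 2** *The set $\mathcal B_\epsilon$ is compact and convex, with support function $\rho$. Suppose also that $\tilde{\boldsymbol z}$ lies in $\mathcal W=\{\boldsymbol z:-\underline{\boldsymbol z}\le\boldsymbol z\le\bar{\boldsymbol z}\}$, where $\underline{\boldsymbol z},\bar{\boldsymbol z}>\boldsymbol 0$. The robust counterpart over $\mathcal B_\epsilon\cap\mathcal W$ is equivalent to*

$$\exists\,\boldsymbol r,\boldsymbol s\ge\boldsymbol 0:\qquad \rho(\boldsymbol y-\boldsymbol r+\boldsymbol s)+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}\le y_0, \tag{4}$$

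*and it implies $\mathrm P(\boldsymbol y'\tilde{\boldsymbol z}>y_0)\le\epsilon$.*

**Proof :** The function $\rho$ is finite, convex and positively homogeneous. It is therefore the support function of the compact convex set $\{\boldsymbol z:\boldsymbol y'\boldsymbol z\le\rho(\boldsymbol y)\ \forall\boldsymbol y\}$, which is $\mathcal B_\epsilon$. The origin lies in $\mathcal B_\epsilon$ and in the interior of $\mathcal W$, so their relative interiors meet. The support function of the intersection is then the infimal convolution of the two support functions, and the infimum is attained [19, Corollary 16.4.1]. This proves (4).

For every $\boldsymbol g$ and $b>\rho(\boldsymbol g)$, Theorem 1 with $\boldsymbol u=\boldsymbol g/h$ for a suitable $h$ gives $\mathrm P(\boldsymbol g'\tilde{\boldsymbol z}\ge b)\le\epsilon$. Hence $\mathrm P(\boldsymbol g'\tilde{\boldsymbol z}>\rho(\boldsymbol g))\le\epsilon$. Take $\boldsymbol g=\boldsymbol y-\boldsymbol r+\boldsymbol s$ and use $\boldsymbol y'\tilde{\boldsymbol z}\le\boldsymbol g'\tilde{\boldsymbol z}+\boldsymbol r'\bar{\boldsymbol z}+\boldsymbol s'\underline{\boldsymbol z}$. ■

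The next result, proved in Appendix B, supplies bounding pairs in general.

**Proposition 2** **(a)** *The function $\ell-\frac23w$ is convex in $\theta$. It is nonnegative if $\tilde z$ has mean zero.*

**(b)** *For fixed $\theta$, it is nondecreasing in the convex order on bounded distributions.*

Consequently, for any family of zero mean laws with $\sup\ell$ finite, the *canonical pair*

$$\Lambda=\sup\ell,\qquad\Gamma=\sup\left(\ell-\tfrac23w\right) \tag{5}$$

is a bounding pair for all its members. Its uncertainty set lies in the best Bernstein set for that family. If only the mean and support are known, part (b) shows that the two point law on the endpoints attains both suprema.

## 3 Bounding Pairs from Forward and Backward Deviations

For $p,q>0$, let $\mathcal F(p,q)$ be the family of zero mean laws with forward deviation at most $p$ and backward deviation at most $q$. This means

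$$\ell(\theta)\le p^2\theta^2/2,\qquad \ell(-\theta)\le q^2\theta^2/2\qquad\forall\theta\ge0 .$$

Such laws have variance at most $\min(p,q)^2$, and squared deviation bounds add over independent summands [10, Proposition 4 and Theorem 3].

### 3.1 The largest moment generating function

For $\nu>0$, put

$$\beta_\nu=\frac1{1+e^\nu},\qquad D_\nu=\sqrt{2\nu\coth(\nu/2)},\qquad\theta_\nu=\frac{2\nu}{D_\nu}=\sqrt{2\nu\tanh(\nu/2)} .$$

Let $\tilde\zeta_\nu$ equal $D_\nu(1-\beta_\nu)$ with probability $\beta_\nu$, and $-D_\nu\beta_\nu$ otherwise. The map $\nu\mapsto\theta_\nu$ is an increasing bijection of $(0,\infty)$. Since $\theta_\nu^2/2=\nu-2\nu\beta_\nu$ and $2\nu\beta_\nu<1$,

$$\theta_\nu^2/2\le\nu\le\theta_\nu^2/2+1. \tag{6}$$

The following facts are known. The forward deviation is due to Kearns and Saul [14] (see also [5]), and the unimodality is proved in Schlemm [20]. We give a short proof in our notation.

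**Proposition 3** *For $\tilde\zeta_\nu$, the ratio $2\ell(\theta)/\theta^2$ is nondecreasing up to $\theta_\nu$, where it equals $1$, and nonincreasing afterwards. Thus the forward deviation is $1$, and the backward and standard deviations both equal $\sqrt{\nu/\sinh\nu}$. Tilting by $\theta_\nu$ exchanges the two probabilities.*

**Proof :** Write $\beta=\beta_\nu$ and $\ell(\theta)=k(D_\nu\theta)$, where $k(d)=\ln(1-\beta+\beta e^d)-\beta d$. The tilted probability of the upper atom is $r=1/(1+e^{\nu-d})$, and

$$k'=r-\beta,\qquad k''=r(1-r),\qquad k'''=r(1-r)(1-2r).$$

At $d=2\nu$ we have $r=1-\beta$ and $k=\nu(1-2\beta)=\theta_\nu^2/2$.

Let $g(d)=dk'(d)-2k(d)$, so that $(k/d^2)'=g/d^3$. Then $g(0)=g'(0)=g(2\nu)=0$, and $g''=dk'''$ has the sign of $d(\nu-d)$. Hence $g\ge0$ on $[0,2\nu]$ and $g\le0$ elsewhere. At zero, the ratio $2\ell(\theta)/\theta^2$ tends to the variance $D_\nu^2\beta(1-\beta)=\nu/\sinh\nu$. ■

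Let $\Lambda_{p,q}(\theta)$ be the supremum of $\ell(\theta)$ over $\mathcal F(p,q)$. Since $\Lambda_{p,q}(-\theta)=\Lambda_{q,p}(\theta)$, it suffices to consider $\theta>0$. If $p>q$, let $\nu_0>0$ solve $(\sinh\nu_0)/\nu_0=p^2/q^2$, and put $\theta^*=\theta_{\nu_0}/p$. If $p\le q$, put $\nu_0=\theta^*=0$.

**Theorem 3** *For $\theta>0$,*

$$\Lambda_{p,q}(\theta)=\begin{cases}\ln\mathrm E\exp(\theta p\tilde\zeta_{\nu_0})&\text{if }\theta<\theta^*,\\ p^2\theta^2/2&\text{if }\theta\ge\theta^*.\end{cases}$$

*The supremum is attained by $p\tilde\zeta_\nu$, with $\nu=\nu_0$ in the first case and $\theta_\nu=p\theta$ in the second.*

**Proof :** By Proposition 3, the law of $p\tilde\zeta_\nu$ belongs to $\mathcal F(p,q)$ whenever $\nu\ge\nu_0$. This settles the second case and the lower bound in the first.

For the remaining upper bound we use the interpolation method of Tchebycheff systems [13]. Let $0<\theta<\theta^*$. By Rolle's theorem, a nonzero combination of $1,z,z^2,e^{\theta^*z}$ has at most three zeros, counted with multiplicity. We can therefore choose

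$$g(z)=c_0+c_1z+c_2z^2+c_3e^{\theta^*z}-e^{\theta z}$$

so that $g$ and $g'$ vanish at both atoms of $p\tilde\zeta_{\nu_0}$. Then $g'''$ has a zero, which forces $c_3>0$. This zero is unique and simple, so $g$ has exactly two double zeros and no others. Thus $g$ does not change sign. Letting $z\to\infty$ shows $g\ge0$, and letting $z\to-\infty$ shows $c_2\ge0$.

Every law in $\mathcal F(p,q)$ therefore satisfies

$$\mathrm E\,e^{\theta\tilde z}\le c_0+c_2q^2+c_3\exp\left((p\theta^*)^2/2\right),$$

and $p\tilde\zeta_{\nu_0}$ gives equality. ■

The two pieces are tangent at $\theta^*$, so $\Lambda=\Lambda_{p,q}$ is continuously differentiable. By Proposition 3, $\Lambda(\theta)/\theta^2$ is nondecreasing in $|\theta|$ on each half line. In particular, for all real $\theta$,

$$\Lambda(\alpha\theta)\le\alpha^2\Lambda(\theta)\quad(0\le\alpha\le1),\qquad \theta\Lambda'(\theta)\ge2\Lambda(\theta)\ge\min(p,q)^2\theta^2. \tag{7}$$

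### 3.2 An explicit correction

Define

$$v(\lambda)=\tfrac18e^{-\lambda}(1-e^{-\lambda}),\qquad\lambda\ge0 .$$

The next proposition says that a law which nearly attains its moment generating function bound must remain spread out after tilting. Its proof is in Appendix C.

**Proposition 4** *If $\tilde z$ has mean zero and $\ell(\alpha\theta)\le\alpha^2\lambda$ for all $\alpha\in[0,1]$, then $\ell(\theta)-w(\theta)\le\lambda-v(\lambda)$.*

**Theorem 4** *The functions $\Lambda=\Lambda_{p,q}$ and $\Gamma=\Lambda-v(\Lambda)$ form a bounding pair for every law in $\mathcal F(p,q)$.*

**Proof :** Proposition 4 and (7) give $\ell-w\le\Gamma$, and $0\le v(\lambda)\le\lambda/8$ gives $0\le\Gamma\le\Lambda$. The function $\Lambda$ is a supremum of convex functions. Since $\Gamma$ is continuously differentiable, it remains to check $\Gamma''\ge0$ on each piece. From $v'\le1/8$ and $v''(\lambda)\le e^{-\lambda}/8$,

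$$8\Gamma''\ge7\Lambda''-e^{-\Lambda}(\Lambda')^2 .$$

On a quadratic piece, $e^{-\Lambda}(\Lambda')^2=2\Lambda e^{-\Lambda}\Lambda''\le\Lambda''$. On a two point piece, $\Lambda$ is the function $k(d)$ of Proposition 3 after a linear change of variable, with $0\le d\le2\nu$. There $(k')^2\le r$ and $\beta d<1$, so

$$e^{-k}(k')^2\le\frac{e^{\beta d}(1-r)}{1-\beta}\,r\le2e\,k''\le7k''.$$

■

## 4 Upper and Lower Bounds on Constraint Violation

We now adopt the assumptions of [10].

**Model of Data Uncertainty, U:** The $\tilde z_j$ are independent, $\tilde z_j\in[-\underline z_j,\bar z_j]$ with $\underline z_j,\bar z_j>0$, and the law of $\tilde z_j$ belongs to $\mathcal F(p_j,q_j)$.

The smallest of the sets in [10], which uses the Euclidean norm, is $\mathcal G_\Omega=\mathcal A_\Omega\cap\mathcal W$, where

$$\mathcal A_\Omega=\Big\{\boldsymbol z:\sum_j\max(z_j/p_j,-z_j/q_j)^2\le\Omega^2\Big\}.$$

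The support function of $\mathcal A_\Omega$ is $\Omega\|\boldsymbol t(\boldsymbol y)\|_2$, with $t_j(\boldsymbol y)=\max(p_jy_j,-q_jy_j)$.

From now on, let $\Lambda_j=\Lambda_{p_j,q_j}$ and use the pairs of Theorem 4. The new set is given by

$$\Psi(\boldsymbol u)=\sum_j\Lambda_j(u_j)+\ln F\Big(\sum_jv(\Lambda_j(u_j))\Big),\qquad\mathcal H_\epsilon=\mathcal B_\epsilon\cap\mathcal W. \tag{8}$$

**Theorem 5** *The set $\mathcal B_\epsilon$ lies in the interior of $\mathcal A_\Omega$, so $\mathcal H_\epsilon\subseteq\mathcal G_\Omega$. Under Model U, every $\boldsymbol x$ that is feasible for the robust counterpart over $\mathcal H_\epsilon$ satisfies*

$$\mathrm P(\tilde{\boldsymbol a}'\boldsymbol x>\tilde b)\le\epsilon=\exp(-\Omega^2/2).$$

**Proof :** For $\boldsymbol u\ne\boldsymbol 0$ we have $\Psi(\boldsymbol u)<A(\boldsymbol u)\le\|\boldsymbol t(\boldsymbol u)\|_2^2/2$. Taking $h=\|\boldsymbol t(\boldsymbol y)\|_2/\Omega$ gives $\rho(\boldsymbol y)<\Omega\|\boldsymbol t(\boldsymbol y)\|_2$ for every $\boldsymbol y\ne\boldsymbol 0$. This proves the inclusion. The probability bound follows from Theorems 2 and 4. ■

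When the supports are wide, little further improvement is possible.

**Theorem 6** *For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Suppose that, for all $j$,*

$$\frac1\kappa\le\frac{p_j}{q_j}\le\kappa,\qquad\min(\underline z_j,\bar z_j)\ge C_\kappa\sqrt{1+L}\,\max(p_j,q_j). \tag{9}$$

*If $\boldsymbol x$ is infeasible for the robust counterpart over $\mathcal H_\epsilon$, then some distribution in Model U satisfies*

$$\mathrm P(\tilde{\boldsymbol a}'\boldsymbol x>\tilde b)>\frac{\epsilon}{C_\kappa\ln(e+L)} .$$

*If also $L\|\boldsymbol t(\boldsymbol y)\|_\infty^2\le\|\boldsymbol t(\boldsymbol y)\|_2^2$, the logarithm can be omitted.*

**Proof :** We construct laws that attain every $\Lambda_j$ and whose tilted sum has enough mass near its mean. Below, $C$ denotes constants that depend only on $\kappa$.

Infeasibility implies $\rho(\boldsymbol y)>y_0$. If $\boldsymbol y=\boldsymbol 0$, then $y_0<0$ and violation is certain. Otherwise, set $\tilde z_j=0$ wherever $y_j=0$ and drop these coordinates. By changing signs, and exchanging $p_j$ and $q_j$ accordingly, we may assume that all $y_j>0$.

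*Step 1: the tilt.* Put $d=6\kappa^2$, $\Delta=500d$ and $m(\theta)=\sum_j\theta y_j\Lambda_j'(\theta y_j)$. The function $m$ is continuous and vanishes at zero. By (7),

$$m(\theta)\ge2A(\theta\boldsymbol y)\ge\theta^2\|\boldsymbol t(\boldsymbol y)\|_2^2/\kappa^2. \tag{10}$$

We may therefore fix $\theta>0$ with $m(\theta)=\theta y_0+2\Delta$. Write $\lambda_j=\Lambda_j(\theta y_j)$, $A=\sum_j\lambda_j$ and $V=\sum_jv(\lambda_j)$. Since $\rho(\boldsymbol y)>y_0$,

$$\epsilon<e^{A-\theta y_0}F(V)\le e^{2\Delta-A}. \tag{11}$$

In particular, $A\le L+2\Delta$.

*Step 2: the distribution.* We specify the independent variables $\tilde Y_j=\theta y_j\tilde z_j$. Put $\eta_j=\theta y_jp_j$. Call $j$ small if $\eta_j\le2\kappa$, and large otherwise.

For small $j$, let $\tilde z_j=p_j\tilde\zeta_\nu$ be the maximizer in Theorem 3 at $\theta y_j$. We have $\nu_0\le\sqrt6\,\kappa$, because $(\sinh\nu)/\nu\ge\nu^2/6$. With (6), this gives $\nu\le3\kappa^2$. The atoms of $\tilde Y_j$ are at distance $\eta_jD_\nu\le2\nu\le d$, and $|\tilde z_j|\le p_jD_\nu\le Cp_j$.

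For large $j$, let

$$\gamma_\nu=\theta_\nu\sqrt{\nu/\sinh\nu}=\frac{\nu}{\cosh(\nu/2)}\le\sqrt2 .$$

This is the backward deviation of $\theta_\nu\tilde\zeta_\nu$, and also its standard deviation before and after tilting. By continuity, choose $\nu$ with $\theta_\nu^2+\gamma_\nu^2=\eta_j^2$, and then $\mu$ with $\theta_\mu=\gamma_\nu$. Using independent summands, set

$$\tilde Y_j=\theta_\nu\tilde\zeta_\nu+\theta_\mu\tilde\zeta_\mu. \tag{12}$$

The forward deviation of $\tilde Y_j$ is at most $\eta_j$. Its backward deviation is at most $\sqrt2\gamma_\nu\le2\le\theta y_jq_j$. Hence the law of $\tilde z_j$ lies in $\mathcal F(p_j,q_j)$. Moreover $\ln\mathrm E\,e^{\tilde Y_j}=\eta_j^2/2$, which must then equal $\lambda_j$.

By (6), $|\nu-\lambda_j|\le1$ and $\mu\le2$. Since $2/\sinh2>1/2$,

$$\gamma_\nu^2/2\le\gamma_\mu^2\le\gamma_\nu^2. \tag{13}$$

The second summand in (12) has atoms at distance $2\mu\le d$. Also $|\tilde Y_j|\le2\nu+2\mu\le\eta_j^2+6$, so

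$$|\tilde z_j|\le p_j(\eta_j+3)\le p_j(\sqrt{2A}+3)\le Cp_j\sqrt{1+L}.$$

By (9), the distribution belongs to Model U.

*Step 3: mass near the tilted mean.* Let $\tilde S=\sum_j\tilde Y_j$, and let $\mathrm Q$ be the probability measure with density $e^{\tilde S-A}$. All the two point summands remain independent under $\mathrm Q$. The nonnegative function $\alpha\mapsto\Lambda_j(\alpha\theta y_j)-\ln\mathrm E\,e^{\alpha\tilde Y_j}$ vanishes at $\alpha=1$, so its derivative vanishes there. Thus $\mathrm E_{\mathrm Q}\tilde S=m(\theta)$.

Write $\tilde S-m(\theta)=\tilde R+\tilde T$, with both terms centered under $\mathrm Q$. Here $\tilde R$ collects the first summands in (12), and $\tilde T$ collects all the others. Let $\tau^2=\mathrm{Var}_{\mathrm Q}\tilde T$. By (13), $\mathrm{Var}_{\mathrm Q}\tilde R\le2\tau^2$. We claim that

$$\mathrm Q(|\tilde R+\tilde T|<2\Delta)\ge\frac1{4(1+\tau)}. \tag{14}$$

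If $\tau<\Delta$, the total variance is below $3\Delta^2$, and Chebyshev's inequality gives (14).

Suppose $\tau\ge\Delta$. By the Berry–Esseen theorem [21], the distribution function of $\tilde T/\tau$ differs from the standard normal one by at most the sum of the third absolute moments of the summands of $\tilde T$, divided by $\tau^3$. This is at most $d/\tau$. The normal density exceeds $0.004$ on $[-3,3]$. Hence, for $|r|\le2\tau$,

$$\mathrm Q(|r+\tilde T|\le\Delta)\ge\frac{0.008\Delta-2d}{\tau}=\frac{2d}\tau .$$

Since $\mathrm Q(|\tilde R|\le2\tau)\ge1/2$, independence gives (14).

On the event in (14), $\theta y_0<\tilde S<\theta y_0+4\Delta$. Changing back to the original measure and using (11),

$$\mathrm P(\boldsymbol y'\tilde{\boldsymbol z}>y_0)\ge\frac{e^{A-\theta y_0-4\Delta}}{4(1+\tau)}>\frac{e^{-4\Delta}\epsilon}{4(1+\tau)F(V)}. \tag{15}$$

*Step 4: comparison of $\tau$ and $V$.* For small $j$, the tilted density is at most $e^d$ and $\lambda_j\le2\kappa^2$. The contribution to $\tau^2$ is thus at most $2e^d\lambda_j\le Cv(\lambda_j)$. For large $j$, it is at most $\gamma_\nu^2\le4\nu^2e^{-\nu}$, where $|\nu-\lambda_j|\le1$ and $\lambda_j>2$. Therefore

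$$\tau^2\le C\sum_j(1+\lambda_j)^2v(\lambda_j). \tag{16}$$

Put $K=2\ln(e+A)$. A term with $\lambda_j>K$ is at most $C\lambda_je^{-\lambda_j/2}\le C\lambda_j/(e+A)$, so these terms sum to at most $C$. The others sum to at most $(1+K)^2V$. Hence

$$1+\tau\le C\ln(e+L)\sqrt{1+V},$$

and the first assertion follows from (2) and (15).

Under the additional hypothesis, (10) gives $\lambda_j\le\kappa^2A\,t_j^2/\|\boldsymbol t\|_2^2\le C$. Then (16) gives $\tau^2\le CV$, which removes the logarithm. ■

**Remark 1:** The constant $C_\kappa$ produced by this proof is far too large for numerical use. Theorem 6 describes only the order of the loss. Theorem 5 involves no unspecified constants.

### 4.1 Comparison with the original set and the Bernstein approximation

Take identical coordinates with $p\ge q$, let $\boldsymbol y=\boldsymbol 1/\sqrt N$, and let $N\to\infty$. The set $\mathcal G_\Omega$ eventually requires $y_0\ge p\Omega$. By Theorem 3, $A(\theta\boldsymbol y)\to q^2\theta^2/2$, so the Bernstein approximation built from $\Lambda_{p,q}$ requires $y_0\ge q\Omega$ in the limit. For $y_0=q\omega>0$ and $\theta=\omega/q$, the bound of Theorem 1 tends to

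$$e^{-\omega^2/2}F(\omega^2/16)\le\frac{\sqrt{2\pi}}{\omega}\,e^{-\omega^2/2}.$$

Thus $\mathcal G_\Omega$ rejects solutions whose worst case risk is at most $\epsilon^{p^2/q^2}$. The Bernstein approximation rejects solutions whose worst case risk is $O(\epsilon/\sqrt L)$, even when $p=q$. Neither satisfies Theorem 6.

For the deviations $p=0.1185$ and $q=0.0833$ used in [10], and $\epsilon=0.001$, the limiting margins are about $0.440$ for $\mathcal G_\Omega$ and $0.310$ for the Bernstein approximation. A margin of $0.296$ suffices for $\mathcal H_\epsilon$.

**Remark 2:** With narrow supports, a Bernstein set that uses them in its moment generating function bounds need not contain $\mathcal H_\epsilon$. The canonical pair (5) for Model U improves on every such set. The admissible laws form a weakly compact family, so the second supremum in (5) is attained. For $\theta\ne0$, the maximizer either has $w>0$ or is degenerate with $\ell=0<\Lambda$. Hence $\Gamma<\Lambda$ away from zero, and the margin is strictly smaller whenever the Bernstein infimum over $h$ is attained. We do not have a closed form for this pair.

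### 4.2 The role of the supports

Some condition on the supports is necessary in Theorem 6, whichever convex approximation is used.

**Proposition 5** *Let $n\ge2$, $N=n^2$, $\epsilon=N2^{-N}$ and $p_j=q_j=\underline z_j=\bar z_j=1$. Consider any convex set of pairs $(\boldsymbol y,y_0)$ whose members have worst case violation probability at most $\epsilon$. It omits a pair whose worst case violation probability is at most $24\epsilon/\sqrt L$.*

**Proof :** Let $y_j=3/4$ for $j\le n$ and $y_j=1$ otherwise. Put $c=2-1/(4n)$ and $y_0=\sum_jy_j-c$. Let $\tilde U_1$ and $\tilde U_2$ be the sums of $1-\tilde z_j$ over $j\le n$ and $j>n$. Violation means $\frac34\tilde U_1+\tilde U_2<c$, which implies

$$\{\tilde U_1\le1,\ \tilde U_2<c\}\quad\text{or}\quad\{\tilde U_1<8/3,\ \tilde U_2<5/4\}.$$

Expectations of convex functions are largest when the $\tilde z_j$ are symmetric signs. A sum $\tilde U$ of $k$ such terms therefore satisfies $\mathrm E(2-\tilde U)_+\le2\cdot2^{-k}$ and $\mathrm E(4-\tilde U)_+\le(4+2k)2^{-k}$. By Markov's inequality and independence, the violation probability is at most

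$$\left(2\cdot8n+3n\cdot\tfrac83\right)2^{-N}=24\epsilon/n\le24\epsilon/\sqrt L .$$

The same bound holds for every permutation of $\boldsymbol y$. Their average has all coefficients equal to $1-1/(4n)$. Under symmetric signs, the averaged constraint is violated whenever at most one sign is negative. This has probability $(N+1)2^{-N}>\epsilon$, so the convex set omits one of the permuted pairs. ■

## 5 Application to Chance Constrained Stochastic Programs

Consider the two stage or multistage model of [10, Section 5], with individual risk levels $\epsilon_i$. Under a linear decision rule, each constraint has the form (1), with $(\boldsymbol y,y_0)$ affine in the first stage decisions and the coefficients of the rule.

Let $Z(\boldsymbol\epsilon)$ be the least cost over linear decision rules that satisfy the chance constraints for every distribution in Model U. Let $Z_{\mathcal G}(\boldsymbol\epsilon)$ and $Z_{\mathcal H}(\boldsymbol\epsilon)$ be the least costs for the original and the new robust counterparts.

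**Theorem 7** *We have $Z(\boldsymbol\epsilon)\le Z_{\mathcal H}(\boldsymbol\epsilon)\le Z_{\mathcal G}(\boldsymbol\epsilon)$. If (9) holds at every level $\epsilon_i$, then also*

$$Z_{\mathcal H}(\boldsymbol\epsilon)\le Z(\hat{\boldsymbol\epsilon}),\qquad\hat\epsilon_i=\frac{\epsilon_i}{C_\kappa\ln(e+\ln(1/\epsilon_i))}.$$

**Proof :** Theorems 5 and 6, applied to each constraint, give the corresponding inclusions of feasible sets. ■

The new counterpart (4) is convex and needs $2N+1$ auxiliary variables per constraint. After one scalar equation is solved for each coordinate, (8) and its gradient require $O(N)$ elementary operations and one evaluation of $I_0$ and its derivative. Unlike the counterpart in [10], it is not given as a second order cone program.

## 6 Conclusions

The guarantee of Chen, Sim and Sun holds for a smaller explicit uncertainty set, which uses both deviations in each direction and a convex Bessel function correction. For bounded asymmetry and wide supports, its loss in the risk level is at most of order $\ln\ln(1/\epsilon)$. We do not know whether a tractable convex set can reduce this loss to a constant for all coefficients.

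## A Proof of Proposition 1

We may assume $W>0$. Let $\tilde\xi$ be standard Cauchy, so that $\mathrm E\,e^{i\tilde\xi u}=e^{-|u|}$. Let $\varphi_j$ be the characteristic function of $\tilde Y_j$, and let $\mu$ be half the sum of the laws of $\tilde Y_j-\tilde Y_j^*$, restricted to $u\ne0$. Since $|\varphi_j|\le\exp(-(1-|\varphi_j|^2)/2)$,

$$\mathrm E\,e^{-|\tilde S-b|}\le\mathrm E\prod_j|\varphi_j(\tilde\xi)|\le\mathrm E\exp\Big(-\int2\sin^2(\tilde\xi u/2)\,\mu(du)\Big).$$

Put $m_u=\coth(|u|/2)>1$. The measure $\mu(du)/(Wm_u^2)$ has total mass one. By Jensen's inequality, it suffices to show that, for every $u\ne0$,

$$\mathrm E\exp\left(-2Wm_u^2\sin^2(\tilde\xi u/2)\right)\le F(W). \tag{17}$$

The law of $\tilde\xi u$ modulo $2\pi$ has Fourier coefficients $e^{-|nu|}$, $n\in\mathbb Z$, whose sum is $m_u$. Its density is therefore at most $m_u/(2\pi)$. Hence the distance from $\tilde\xi u$ to $2\pi\mathbb Z$ is stochastically at least $\tilde\phi/m_u$, where $\tilde\phi$ is uniform on $[0,\pi]$. The function $\sin^2(\phi/2)$ increases on $[0,\pi]$, and concavity gives $m_u\sin(\phi/(2m_u))\ge\sin(\phi/2)$. This proves (17). ■

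## B Proof of Proposition 2

Let $f(u)=\frac12\tanh^2(u/2)$ and $T=\tanh(u/2)$. Then

$$f'=\tfrac12T(1-T^2),\qquad f''=\tfrac14(1-T^2)(1-3T^2).$$

**(a)** Put $\tilde X=\tilde z-\tilde z^*$ and $\tilde Z=\tilde z+\tilde z^*-2\ell'(\theta)$, so that $\mathrm E_\theta\tilde X^2=\mathrm E_\theta\tilde Z^2=2\ell''$. Differentiating $w=\mathrm E_\theta f(\theta\tilde X)$ twice gives

$$w''=\mathrm E_\theta\left[f''\tilde X^2+2f'\tilde X\tilde Z+f\tilde Z^2\right]-2\ell''w,$$

where $f$ and its derivatives are evaluated at $\theta\tilde X$. Consequently,

$$\tfrac32\ell''-w''\ge\mathrm E_\theta\left[(\tfrac14-f'')\tilde X^2-2f'\tilde X\tilde Z+(\tfrac12-f)\tilde Z^2\right].$$

This quadratic form has diagonal entries $T^2(4-3T^2)/4$ and $(1-T^2)/2$, and determinant $T^2(1-T^2)(2-T^2)/8$. All three are nonnegative, which proves convexity. If the mean is zero, then $\ell-\frac23w$ and its derivative vanish at zero, so the function is nonnegative.

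**(b)** Let $\mathrm P_0$ and $\mathrm P_1$ be bounded laws of $\tilde Y=\theta\tilde z$, with $\mathrm P_0$ below $\mathrm P_1$ in convex order. Along their mixtures, the derivative of $\ell-\frac23w$ is $\int\psi\,d(\mathrm P_1-\mathrm P_0)$, where

$$\psi(y)=e^{y-\ell}\left(1+\tfrac43w-\tfrac43\mathrm E_\theta f(y-\tilde Y)\right)$$

is computed at the current mixture. Now

$$f+2f'+f''=\tfrac12+\tfrac14(1-T^2)(4T-1-3T^2)\le\tfrac7{12}<\tfrac34 .$$

Thus $e^u(1-\frac43f(u))$ is convex, and so is $\psi$. The derivative is therefore nonnegative. ■

## C Proof of Proposition 4

The case $\lambda=0$ is immediate, so let $\lambda>0$. Put $\tilde Y=\theta\tilde z$ and $M(\alpha)=\mathrm E\,e^{\alpha\tilde Y}$. Expanding the hypothesis at $\alpha=0$ gives $\mathrm E\tilde Y^2\le2\lambda$.

Let $g(u)=(1-e^{u/2})_+^2$. We have $\tanh s\ge1-e^{-s}$ for $s\ge0$. By symmetry and $M(1)\le e^\lambda$,

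$$e^{2\lambda}w\ge\mathrm E\left[e^{\tilde Y+\tilde Y^*}g(\tilde Y^*-\tilde Y)\right].$$

Also,

$$\mathrm E\left[e^{\tilde Y}g(\tilde Y^*-\tilde Y)\right]=\mathrm{Var}(e^{\tilde Y/2})\ge e^\ell-e^{\lambda/2}.$$

Put $J=-\mathrm E[e^{\tilde Y}\tilde Y^*g(\tilde Y^*-\tilde Y)]$. We will find $a\ge0$ such that

$$J\le a(e^\lambda-e^{\lambda/2}),\qquad e^a(1+e^{-\lambda/2})\le8. \tag{18}$$

Given such an $a$, the tangent inequality $e^{\tilde Y^*}\ge e^{-a}(1+a+\tilde Y^*)$ and the bound $(1+a)e^{-a}\le1$ yield

$$e^{2\lambda}w\ge e^{-a}\left[(1+a)(e^\ell-e^{\lambda/2})-J\right]\ge e^{-a}(e^\lambda-e^{\lambda/2})-(e^\lambda-e^\ell).$$

Since $e^\lambda-e^\ell\le e^{2\lambda}(\lambda-\ell)$, we obtain

$$w+\lambda-\ell\ge e^{-a}e^{-\lambda}(1-e^{-\lambda/2})\ge v(\lambda),$$

as required.

It remains to prove (18). Since $\tilde Y^*$ has mean zero and $g$ is nonincreasing,

$$J=\mathrm E\Big[e^{\tilde Y}\tilde Y^*\int_0^{\tilde Y^*}|g'(u-\tilde Y)|\,du\Big],$$

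where

$$|g'(u)|=e^{u/2}(1-e^{u/2})_+\le\min\left\{\tfrac14,\ \tfrac25e^{u/4}\right\}.$$

*Case $\lambda\le8/3$.* The first bound gives $J\le\lambda e^\lambda/2$. Put $\delta=\lambda/4\le2/3$ and take $a=2\delta/(1-e^{-2\delta})$. Using $\delta\coth\delta\le1+\delta^2/3$ and $\cosh\delta\le e^{\delta^2/2}$,

$$e^a(1+e^{-\lambda/2})=2e^{\delta\coth\delta}\cosh\delta\le2e^{37/27}<8 .$$

*Case $\lambda>8/3$.* The second bound and the Cauchy–Schwarz inequality give

$$J\le\tfrac85M(3/4)\,\mathrm{Cov}(\tilde Y,e^{\tilde Y/4})\le\tfrac85e^{9\lambda/16}\sqrt{2\lambda(e^{\lambda/4}-1)} .$$

For $s=e^{-\lambda/4}$ we have $s+s^2\le1$, which is equivalent to $\sqrt{1-s}\le1-s^2$. We may therefore take $a=\frac85\sqrt{2\lambda}\,e^{-5\lambda/16}$. This expression decreases for $\lambda\ge8/5$ and is below $1.61$ at $\lambda=8/3$. Finally, $e^{1.61}(1+e^{-4/3})<8$. ■

## References

[1] Bahadur, R. R. and Ranga Rao, R. (1960): On deviations of the sample mean, *Ann. Math. Statist.*, 31, 1015-1027.

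[2] Ben-Tal, A., El Ghaoui, L. and Nemirovski, A. (2009): Robust Optimization, *Princeton University Press*.

[3] Ben-Tal, A. and Nemirovski, A. (2000): Robust solutions of linear programming problems contaminated with uncertain data, *Math. Progr.*, 88, 411-424.

[4] Bentkus, V. (2004): On Hoeffding's inequalities, *Ann. Probab.*, 32, 1650-1673.

[5] Berend, D. and Kontorovich, A. (2013): On the concentration of the missing mass, *Electron. Commun. Probab.*, 18.

[6] Bertsimas, D., den Hertog, D. and Pauphilet, J. (2021): Probabilistic guarantees in robust optimization, *SIAM J. Optim.*, 31, 2893-2920.

[7] Bertsimas, D., Gupta, V. and Kallus, N. (2018): Data-driven robust optimization, *Math. Progr.*, 167, 235-292.

[8] Bertsimas, D. and Sim, M. (2004): The price of robustness, *Oper. Res.*, 52, 35-53.

[9] Chen, W., Sim, M., Sun, J. and Teo, C.-P. (2010): From CVaR to uncertainty set: implications in joint chance-constrained optimization, *Oper. Res.*, 58, 470-485.

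[10] Chen, X., Sim, M. and Sun, P. (2007): A robust optimization perspective on stochastic programming, *Oper. Res.*, 55, 1058-1071. Statement numbers refer to the version of May 2006.

[11] Esseen, C.-G. (1966): On the Kolmogorov-Rogozin inequality for the concentration function, *Z. Wahrsch. Verw. Gebiete*, 5, 210-216.

[12] Kanter, M. (1976): Probability inequalities for convex sets and multidimensional concentration functions, *J. Multivariate Anal.*, 6, 222-236.

[13] Karlin, S. and Studden, W. J. (1966): Tchebycheff Systems, *Interscience*, New York.

[14] Kearns, M. and Saul, L. (1998): Large deviation methods for approximate probabilistic inference, *Proc. 14th Conference on Uncertainty in Artificial Intelligence*.

[15] Mattner, L. and Roos, B. (2007): A shorter proof of Kanter's Bessel function concentration bound, *Probab. Theory Related Fields*, 139, 191-205.

[16] Nemirovski, A. and Shapiro, A. (2006): Convex approximations of chance constrained programs, *SIAM J. Optim.*, 17, 969-996.

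[17] Pinelis, I. (2006): On normal domination of (super)martingales, *Electron. J. Probab.*, 11, 1049-1070.

[18] Postek, K., Ben-Tal, A., den Hertog, D. and Melenberg, B. (2018): Robust optimization with ambiguous stochastic constraints under mean and dispersion information, *Oper. Res.*, 66, 814-833.

[19] Rockafellar, R. T. (1970): Convex Analysis, *Princeton University Press*.

[20] Schlemm, E. (2014): The Kearns-Saul inequality for Bernoulli and Poisson-binomial distributions, arXiv:1405.4496.

[21] Shevtsova, I. G. (2010): An improvement of convergence rate estimates in the Lyapunov theorem, *Doklady Math.*, 82, 862-864.

[22] Talagrand, M. (1995): The missing factor in Hoeffding's inequalities, *Ann. Inst. H. Poincaré Probab. Statist.*, 31, 689-702.

[23] Zhang, Y. (2026): Sharp one-dimensional sub-Gaussian comparison in convex order, arXiv:2604.26819.
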